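# Central Limit Theorems without Smoothness for the Circular β-Ensemble with β ≤ 4

Claude

*Autonomous unpublished manuscript*

> For the circular ensemble with fixed $0<\beta\le4$, the linear statistic $\sum_{j=1}^Nf(\theta_j)$, centred and divided by its standard deviation, is shown to be asymptotically Gaussian for every non-constant real $f$ of bounded mean oscillation (BMO). This covers all non-constant bounded measurable functions, as well as the logarithmic potential. The function may depend on $N$ if its BMO seminorm is negligible compared with the standard deviation. In particular, the number of eigenvalues in an arbitrary sequence of measurable sets is asymptotically Gaussian whenever its variance diverges. For each $\beta>4$ we give a Hölder continuous function for which the central limit theorem fails.

## 1. INTRODUCTION

Central limit theorems are known for many linear statistics of the circular $\beta$-ensemble, whose eigenvalue p.d.f. is
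$$W(\theta_1,\dots,\theta_N)\propto\prod_{1\le j<k\le N}|e^{i\theta_k}-e^{i\theta_j}|^\beta .\tag{1.1}$$
For a real $f\in L^2$ with Fourier coefficients $\hat f(k)$, write $A_N(f)=\sum_jf(\theta_j)-N\hat f(0)$. By rotation invariance its variance is
$$\sigma_N(f)^2=2\sum_{k\ge1}S_N(k)|\hat f(k)|^2,\qquad S_N(k)=\mathbb E|p_k|^2,\quad p_k=\sum_je^{-ik\theta_j}.\tag{1.2}$$
We ask for which $f$
$$A_N(f)/\sigma_N(f)\longrightarrow\mathcal N(0,1)\quad\text{in distribution as }N\to\infty.\tag{1.3}$$

Baker and Forrester [1] proved (1.3), for rational $\beta$, for the dipole moment $f=(\theta-\pi)/2$ and the potential $f=-\log2|\sin\theta/2|$. In both cases $\sigma_N^2\sim\beta^{-1}\log N$. Their proof evaluates the characteristic function by the Morris integral.

At $\beta=2$ the ensemble is determinantal, and smoothness is known to be unnecessary. This goes back to Costin and Lebowitz [2] for counting statistics. It was developed by Soshnikov [3] and by Diaconis and Evans [4]; see also the cumulant estimates of [5].

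For general $\beta$, (1.3) holds for smooth functions [6,7], with a mesoscopic version in [8]. It also holds for indicators of arcs [9] and for $f\in W^{1,p}$, $p>1$ [10]. For $\beta\le2$, Gorbunov [11] reached all of $H^{1/2}$; see also [12], and [13] for the Gaussian ensemble. The moment asymptotics for the potential have been extended to finitely many logarithmic singularities, for all $\beta$, in [14]. These results require either half a derivative or finitely many singularities of a prescribed form. For $\beta\ne2$ we know of none that covers all continuous functions.

Our aim is to remove the smoothness assumptions for exactly those $\beta$ for which this is possible. Let $\|f\|_*=\sup_I|I|^{-1}\int_I|f-f_I|$ be the BMO seminorm, where $f_I$ is the mean of $f$ on the arc $I$. Let $e_K(f)=\inf\|f-P\|_*$, the infimum being over trigonometric polynomials of degree at most $K$.

**Theorem 1.1.** *Let $0<\beta\le4$, and let $f_N$ be non-constant real BMO functions with*
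$$\lim_{K\to\infty}\limsup_{N\to\infty}\frac{e_K(f_N)}{\sigma_N(f_N)}=0.\tag{1.4}$$
*Then $A_N(f_N)/\sigma_N(f_N)\to\mathcal N(0,1)$ in distribution.*

**Corollary 1.2.** *Let $0<\beta\le4$.*

*(i) The limit (1.3) holds for every fixed non-constant real $f\in\mathrm{BMO}$.*

*(ii) It holds for real $f=f_N$ whenever $\|f_N\|_*/\sigma_N(f_N)\to0$. In particular it holds for indicators of measurable sets whenever the variance tends to infinity.*

Both functions of [1] belong to BMO, as do all bounded functions and all of $H^{1/2}$. The range of $\beta$ is sharp.

**Theorem 1.3.** *Let $\beta>4$ and $1/2<a<1-2/\beta$. For every sufficiently large integer $M$, (1.3) fails for the Hölder continuous function $f(\theta)=\sum_{j\ge1}M^{-aj}\cos M^j\theta$. It fails along a subsequence on which $\sigma_N(f)\to\infty$.*

Some hypothesis is needed for $N$-dependent functions, as the indicator of an arc of length $1/N$ shows. We do not claim that (1.4) is necessary.

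In Section 2 we expand $p_k$ over the paths of a Markov chain and obtain exact finite $N$ formulas. These give the order of the variance in Section 3. Frequencies of size $O(N)$ are treated in Section 4, by approximation with Gaussian polynomials. Higher frequencies are treated in Section 5, by resampling one eigenvalue at a time. Section 6 proves Theorem 1.3.

Throughout, $c=\beta/2$. Constants in $\lesssim$ and $\asymp$ may depend on $\beta$ and on parameters declared fixed. We use three standard inequalities [15–17], with norms taken for $d\theta/2\pi$:
$$\sup_{|z|<1}(1-|z|)\Big|\sum_{k\ge1}k\hat f(k)z^k\Big|\lesssim\|f\|_*,\qquad \|f-\hat f(0)\|_4^2\lesssim\|f\|_*\|f\|_2,\qquad\|f\|_*^2\lesssim\sum_{k\ge1}k|\hat f(k)|^2.\tag{1.5}$$
We also put
$$\lambda_n(k)=1\quad(\beta<4),\qquad\lambda_n(k)=\log\Big(e+\frac n{1+|k-n|}\Big)\quad(\beta=4).$$

## 2. FINITE $N$ FORMULAS FOR THE TRACES

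### 2.1 Expansion over paths

Let $\zeta_n=|\zeta_n|e^{i\phi_n}$ be independent standard complex Gaussians, and let $\omega$ be independent of them and uniform on the unit circle. Put $\alpha_n=(1-e^{-|\zeta_n|^2/cn})^{1/2}e^{i\phi_n}$, so that $r=|\alpha_n|^2$ has density $cn(1-r)^{cn-1}$. Define Blaschke products $B_n$ of degree $n$ by
$$B_1(z)=z,\qquad B_{n+1}=z\,\frac{B_n-\bar\alpha_n}{1-\alpha_nB_n}.\tag{2.1}$$
The Schur parameters of $\omega B_N/z$ are $-\omega\bar\alpha_{N-1},\dots,-\omega\bar\alpha_1,\omega$. By Geronimus' theorem [18], the theorem of Killip and Nenciu takes the following form.

**Proposition 2.1** (Killip–Nenciu [19]). *We have*
$$\frac{1+\omega B_N(z)}{1-\omega B_N(z)}=\sum_{j=1}^Nq_j\frac{e^{i\theta_j}+z}{e^{i\theta_j}-z},\tag{2.2}$$
*where the $\theta_j$, taken in random order, have p.d.f. (1.1), and $(q_j)$ is an independent Dirichlet$(c,\dots,c)$ vector.*

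Let $\Phi_n=\prod_{t<n}(1-\alpha_tB_t)$. By induction, $\Phi_n$ and $B_n\Phi_n$ are polynomials of degree at most $n$. Comparing zeros gives $\Phi_N(1-\omega B_N)=\prod_j(1-ze^{-i\theta_j})$. Taking logarithms, as in [20,21],
$$p_k=\sum_{m\ge1}\frac km\Big(\omega^m[z^k]B_N^m+\sum_{n<N}\alpha_n^m[z^k]B_n^m\Big).\tag{2.3}$$

Define $u_{ml}(\alpha)=[w^l]\big(\frac{w-\bar\alpha}{1-\alpha w}\big)^m$ for $m,l\ge0$. Then $u_{ml}(se^{i\phi})=e^{i(l-m)\phi}u_{ml}(s)$. Iterating (2.1),
$$B_n^m=\sum_\gamma z^{|\gamma|}\prod_{t<n}u_{m_{t+1}m_t}(\alpha_t).\tag{2.4}$$
The sum is over paths $\gamma=(m_n,\dots,m_1)$ of non-negative integers with $m_n=m$, and $|\gamma|=\sum_tm_t$ is the *area*.

Substitute (2.4) in (2.3), and extend each path by $m_t=0$ for $n<t\le N$. Each term is a function of the moduli $|\zeta_t|$ times the character
$$\omega^{m_N}\prod_{t<N}e^{i(m_t-m_{t+1})\phi_t}.\tag{2.5}$$
This character determines the path. Hence all the terms, together with their complex conjugates, are mutually orthogonal.

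By Parseval's identity, $P_t(m,l)=\mathbb E|u_{ml}(\alpha_t)|^2$ is a Markov kernel, and $0$ is absorbing. For the chain started from $m$ at time $n$ and run down to time $1$,
$$Q_n(m,k):=\mathbb E\big|[z^k]B_n^m\big|^2=\Pr(|\gamma|=k).$$
A finite Blaschke product $\sum b_kz^k$ has degree $\sum k|b_k|^2$. Thus $\sum_llP_t(m,l)=m$, and the area has mean $mn$.

The Dirichlet moments are $\mathbb Eq_iq_j=(c+\delta_{ij})/(N(cN+1))$. From (2.2) and (2.3) we therefore get, for $k\ge1$,
$$\sum_{m\ge1}Q_n(m,k)=\frac{n+cS_n(k)}{n(cn+1)},\qquad k^2\sum_{m\ge1}\frac{Q_n(m,k)}{m^2}\le S_n(k).\tag{2.6}$$

### 2.2 A recurrence

For the $\mathrm{Sine}_\beta$ limit, a differential system analogous to the next one is due to Qu and Valkó [22]. Its representation by a random walk appears in [23]. We need a version that is exact at finite $n$.

**Proposition 2.2.** *The series $\chi_m(z)=\sum_kQ_n(m,k)z^k$ satisfy, for $m\ge1$,*
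$$c(z-1)(z\partial_z-mn)\chi_m=m^2\big(\chi_{m+1}-(1+z)\chi_m+z\chi_{m-1}\big).\tag{2.7}$$

*Proof.* The function $g=(w-s)/(1-sw)$ satisfies
$$(1-s^2)g_s=g^2-1=(w^2-1)g_w,$$
$$(1-s^2)wg_w=(g+s)(1+sg),\qquad(w-s)(1-sw)g_w=(1-s^2)g.$$
Multiply by $mg^{m-1}$ and take the coefficient of $w^l$. With $u=u_{ml}(s)$ and $u_{m,-1}=0$, the resulting equations give
$$2sm\,u_{m\pm1,l}=\pm s(1-s^2)u'+\big(l-m-s^2(l+m)\big)u,$$
$$2s(l\pm1)u_{m,l\pm1}=\mp s(1-s^2)u'+\big(l-m+s^2(l+m)\big)u.$$
Taking the difference of the squares and writing $r=s^2$,
$$m^2u_{m\pm1,l}^2-(l\pm1)^2u_{m,l\pm1}^2=(l-m)\big(\pm(1-r)\partial_r-l-m\big)u^2 .$$
Integrate against $b(1-r)^{b-1}dr$ with $b=cn$. The boundary term in the integration by parts vanishes, because $(l-m)u_{ml}(0)=0$. For $P=P_n$ we obtain
$$m^2P(m\pm1,l)-(l\pm1)^2P(m,l\pm1)=(l-m)(\pm b-l-m)P(m,l).$$
Let $\mathsf M$ denote multiplication by $m$, and let $(\nabla_\pm y)_m=y_{m\pm1}-y_m$. The last identity reads
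$$(\mathsf M^2\nabla_\pm\pm b\mathsf M)P=P(\mathsf M^2\nabla_\mp\pm b\mathsf M).$$

Equation (2.7) says that $c(z-1)z\partial_z\chi=[(\mathsf M^2\nabla_+-b\mathsf M)+z(\mathsf M^2\nabla_-+b\mathsf M)]\chi$. It holds for $n=1$, where $\chi_m=z^m$. If it holds for $n$, then $y=P\chi$ satisfies
$$c(z-1)(z\partial_z-n\mathsf M)y=\mathsf M^2(\nabla_-+z\nabla_+)y.$$
All sums here are finite coefficientwise, since $\chi_l=O(z^l)$. The series for $n+1$ are $z^my_m$, and multiplying the last equation by $z^m$ gives (2.7) for them. ∎

**Corollary 2.3.** *Let $k\ge1$, $x=k/n$ and $F_n(m,k)=\sum_{j\le k}Q_n(m,j)$. Let $L$ be a positive integer. Then*
$$S_n(k)=kn\sum_{m\ge1}Q_n(m,k)/m,\tag{2.8}$$
$$\sum_{m\ge2L}Q_n(m,k)\le\frac{4F_n(L,k)}{cn}\qquad(L\ge x),\tag{2.9}$$
$$k\sum_{1\le m\le L}\frac{Q_n(m,k)}m\le\frac{8L}{cx}\qquad(L\le x/2,\ cn\ge2).\tag{2.10}$$
*Moreover, there is $m_0=m_0(\beta)$ such that*
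$$|\chi_m(e^{i\theta})|\lesssim m^8(n\theta)^{-2}\qquad(m\ge m_0,\ 0<|\theta|\le\pi).\tag{2.11}$$

*Proof.* Divide (2.7) by $1-z$ and take the coefficient of $z^k$. Suppressing $n$ and $k$, and writing $\Delta=\nabla_++\nabla_-$,
$$c(mn-k)m^{-2}Q(m)=\Delta F(m)+Q(m)-Q(m-1).\tag{2.12}$$
Here $F(0)=1$, $Q(0)=0$, and $F(m)=0$ for $m>k$. Summation by parts against any $g$ with $g(0)=0$ gives
$$\sum_{m\ge1}\Big(\frac{c(mn-k)}{m^2}g(m)+\nabla_+g(m)\Big)Q(m)=g(1)+\sum_{m\ge1}F(m)\Delta g(m).$$
We make three choices of $g$.

- The choice $g(m)=m$, together with (2.6), gives (2.8).
- For $g(m)=(m-L)_+$, the weights on the left are non-negative, and at least $cn/4$ for $m\ge2L$. The right side is $F(L)$. This gives (2.9).
- For $g(m)=-\min(m,(2L-m)_+)$, the weights are non-negative, and at least $ck/4m$ for $m\le L$. The right side is $2F(L)-F(2L)-1\le1-F(2L)$, which is at most $2L/x$ by Markov's inequality. This gives (2.10).

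For (2.11), take $\theta>0$ and put $a_m=e^{-imn\theta}\chi_m(e^{i\theta})$, $s=\sin(\theta/2)$, $\nu=n-\frac12$ and $p=2m^2/c$. The $a_m$ are $C^1$, since the area has finite mean. Equation (2.7) becomes
$$(s^pa_m)'=\tfrac p4s^{p-1}\big(e^{i\nu\theta}a_{m+1}+e^{-i\nu\theta}a_{m-1}\big).$$
Suppose that $m\ge2$, $p\ge3$, $j\in\{0,1\}$, and $|a_l|\le Hs^{-j}$ for $|l-m|\le2$. The equations for $m\pm1$ give $|a_{m\pm1}'|\lesssim m^2Hs^{-j-1}$. Integrate the displayed equation over $(0,\theta)$, and integrate the exponentials by parts. This gives $|a_m|\lesssim m^4Hs^{-j-1}/n$. Two applications, starting from $|a_l|\le1$, prove (2.11). ∎

### 2.3 Paths of given area

Let $\beta\le4$, fix $m\ge1$, and put $h=4m^2/\beta$. Then $h\ge1$, with equality only when $\beta=4$ and $m=1$.

Call $t$ a jump time if $m_t\ne m_{t+1}$, and list the jump times as $t_1>t_2>\cdots$. For $D\ge8$, put $\tau=n/D$ if $h>1$, and $\tau=\log n$ if $h=1$. A path is *$D$-regular* if it reaches $0$ by $d\le D$ jumps of size one, with $t_1\ge\tau$ and $t_d\ge t_1/D$.

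**Lemma 2.4.** *Uniformly in $k\ge1$,*
$$Q_n(m,k)\lesssim\frac{\lambda_n(k)}n,\qquad\Pr\big(|\gamma|=k,\ \gamma\text{ not }D\text{-regular}\big)\le\epsilon_{D,n}\frac{\lambda_n(k)}n,$$
*where $\lim_{D\to\infty}\limsup_{n\to\infty}\epsilon_{D,n}=0$.*

*Proof.* Expanding in $s$,
$$u_{mm}(s)=1-m^2s^2+O(s^4),\qquad u_{m,m\pm1}(s)=\pm ms+O(s^3).\tag{2.13}$$
The coefficients $u_{m,m\pm2}$, when $m\pm2\ge0$, vanish to order exactly $s^2$. The remaining coefficients have $\ell^2$ norm $O(s^3)$. Hence
$$P_t(m,m)=1-\frac ht+O(t^{-2}),\qquad P_t(m,m\pm1)=\frac h{2t}+O(t^{-2}),\qquad P_t(m,m\pm2)\asymp t^{-2}.\tag{2.14}$$
These probabilities are positive for every $t$, and larger jumps have total probability $O(t^{-3})$. The probability of no jump at times above $t$ is thus $\asymp(t/n)^h$.

When $h=1$ we also have
$$\Pr\big(t_1=t,\ \big||\gamma|-n\big|\ge y\big)\lesssim t/(ny).\tag{2.15}$$
Indeed, given $t_1=t$ and $m_t=l$, the mean of $||\gamma|-n|$ is at most $(l+1)t$. Also $\sum_{l\ne1}(l+1)P_t(1,l)=2(1-P_t(1,1))\lesssim1/t$.

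*Paths with no jump, or with a first jump of size at least three.* Their probability is $\lesssim n^{-h}+\sum_{t<n}(t/n)^ht^{-3}$. This is $o(1/n)$ if $h>1$. If $h=1$ it is $O(1/n)$, which is $o(\lambda_n(k)/n)$ for $|k-n|<\sqrt n$.

Suppose $h=1$ and $|k-n|\ge\sqrt n$. A path of area $k$ must then jump. By (2.15), those with $t_1<\log n$ contribute $O(n^{-3/2}\log^2n)$. The others in this class contribute $O(1/(n\log n))$. So the class is negligible in every case.

*The other paths.* Let $\mathcal E$ be a set of paths of area $k$ whose first jump has size at most two. Put $t_2=0$ if there is no second jump. Move the first jump to any time $t'\in(t_2,n)\cap[t_1/2,2t_1]$, and let $\mathcal E'$ be the set of paths so obtained.

By (2.14), such a move changes the probability by a bounded factor. It changes the area by at most $2t'$. The area is strictly monotone in $t'$, so each path of $\mathcal E'$ comes from only one path of $\mathcal E$. There are at least $t_1$ choices of $t'$ if $t_1<n/2$, and $\gtrsim n-t_2$ choices otherwise. Therefore
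$$\Pr(\mathcal E)\lesssim\mathbb E\Big[\Big(\frac1{t_1}+\frac{1_{t_1\ge n/4}}{n-t_2}\Big)1_{\mathcal E'}\Big].$$
For these paths, $\Pr(n-t_2=j)\lesssim j/n^2$ when $j\le n/2$. So for any $0<\eta\le\frac12$,
$$\Pr(\mathcal E)\lesssim\sum_{t<n}\frac{\Pr(t_1=t,\ \mathcal E')}t+\frac{\eta+\eta^{-1}\Pr(t_1\ge n/4,\ \mathcal E')}n.\tag{2.16}$$
The summand is $\lesssim(t/n)^ht^{-2}$. For $h=1$, (2.15) improves this to $(nt)^{-1}\min(1,t/(1+|k-n|))$. Summing proves the first assertion.

Now let $\mathcal E$ consist of irregular paths. A path of $\mathcal E'$ either has $t_1<2\tau$, or fails to reach $0$ by at most $D$ unit jumps at times at least $2t_1/D$. Let $q$ be the supremum over $t\ge2\tau$ of the probability of this failure, given $t_1=t$.

We claim that $\lim_D\limsup_nq=0$. Simple random walk from $m$ reaches $0$ within $D_1$ steps with probability close to one if $D_1$ is large. At levels $1,\dots,m+D_1$, by (2.14), a jump at time $t$ equals $+1$ or $-1$ with probability $\frac12+O(1/t)$ each. If the new level is positive, the next jump occurs above time $\delta t$, except with probability $O(\delta)$. Taking $\delta$ small and then $D\ge\max(D_1,2\delta^{-D_1})$ proves the claim.

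For small $q$, the choice $\eta=\sqrt q$ makes the last term of (2.16) $\lesssim\sqrt q/n$. If $h>1$, the sum in (2.16) is $\lesssim(D^{1-h}+q)/n$. If $h=1$, the terms with $t\ge2\log n$ contribute
$$\lesssim\sum_{t<n}\frac1{nt}\min\Big(q,\frac t{1+|k-n|}\Big)\lesssim\frac{\sqrt q\,\lambda_n(k)}n .$$
The terms with $t<2\log n$ contribute $O(n^{-3/2}\log n)$ if $|k-n|\ge\sqrt n$, and $O(n^{-1}\log\log n)$ otherwise. Both are $o(\lambda_n(k)/n)$. ∎

## 3. THE VARIANCE

### 3.1 Local estimates

In this section $\beta>0$ is arbitrary unless otherwise stated. Write $d(\cdot,\cdot)$ for distance on the circle and $\rho_2$ for the two-point correlation function. Put
$$\mathfrak m(\vartheta)=\frac1N\sum_j\frac{e^{i\theta_j}+z}{e^{i\theta_j}-z},\qquad z=re^{i\vartheta},\quad r=1-1/N.$$

**Lemma 3.1.** *For each positive integer $p$, $\mathbb E|\mathfrak m|^p$ is bounded uniformly in $N$ and $\vartheta$. Also $\rho_2\lesssim N^2$.*

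The second bound also follows from the stronger results of [24].

*Proof.* We may assume that $N$ is large. Put $y_n=1-|B_n(z)|^2$. By (2.2) and Jensen's inequality, $\mathbb E|\mathfrak m|^p\le\mathbb E(4/y_N)^p$. From (2.1),
$$y_{n+1}=1-r^2+r^2b_ny_n,\qquad b_n=\frac{1-|\alpha_n|^2}{|1-\alpha_nB_n(z)|^2}.$$
Hence $y_N\gtrsim N^{-1}\sum_{N/2\le n<N}\prod_{n\le t<N}b_t$. Averaging first over $\phi_t$ shows that $\mathbb E[b_t^{-p}\mid\alpha_1,\dots,\alpha_{t-1}]\le1+C_p/t$ for large $t$. Convexity of $y^{-p}$ now gives $\mathbb Ey_N^{-p}\lesssim1$.

As a function of one angle, $W$ is proportional to $|\Lambda(e^{i\theta})|^\beta$, where $\Lambda$ is a polynomial of degree $N-1$ with all zeros on the circle. Thus $|\Lambda(e^{i\theta})|\le r^{-N/2}|\Lambda(re^{i\theta})|$. By subharmonicity, $W$ is at most a constant times its Poisson average in that angle. Applying this in two angles gives $\rho_2(\theta,\theta')\lesssim N^2\,\mathbb E[\operatorname{Re}\mathfrak m(\theta)\operatorname{Re}\mathfrak m(\theta')]\lesssim N^2$. ∎

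We shall also use the usual loop equation (see e.g. [8]). For a smooth periodic $v$, put
$$\mathcal V=\sum_jv(\theta_j)\partial_j,\qquad\Gamma=\sum_jv'(\theta_j)+c\sum_{i<j}\big(v(\theta_i)-v(\theta_j)\big)\cot\frac{\theta_i-\theta_j}2 .$$
The function $\Gamma$ is smooth. A change of variables along the flow of $v$ gives, for smooth $H$,
$$\mathbb E[\mathcal VH]=-\mathbb E[\Gamma H].\tag{3.1}$$
This extends to complex $v$ by linearity.

### 3.2 The form factor

**Proposition 3.2.** *For every $\beta>0$ there are $N_0$ and $x_0$ such that*
$$S_N(k)\gtrsim\min(k,N)\qquad(k,N\ge1),\tag{3.2}$$
$$S_N(k)=(2k/\beta)\big(1+O(k/N)\big)\qquad(1\le k\le N/2),\tag{3.3}$$
$$S_N(k)=N\big(1+O(\sqrt{N/k})\big)\qquad(N\ge N_0,\ k\ge x_0N).\tag{3.4}$$
*If $\beta\le4$, then for all $k,N\ge1$,*
$$S_N(k)\asymp\min(k,N)\,\lambda_N(k).\tag{3.5}$$

*Proof of (3.2).* We follow Mermin's argument [25]. Take $v=e^{ik\theta}$ in (3.1). The choices $H=p_k$ and $H=\bar\Gamma$ give $\mathbb E[\Gamma p_k]=ikN$ and
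$$\mathbb E|\Gamma|^2=k^2N+\frac c2\,\mathbb E\sum_{i<j}\frac{|e^{ik\theta_i}-e^{ik\theta_j}|^2}{\sin^2((\theta_i-\theta_j)/2)}\lesssim k^2N+kN^2,$$
by Lemma 3.1. Now apply the Cauchy–Schwarz inequality.

*Proof of (3.3).* For $k\le N/2$, (2.12) gives $Q_N(1,k)\lesssim1/N$, and so $F_N(1,k)\lesssim k/N$. Then (2.9) gives $\sum_{m\ge2}Q_N(m,k)\lesssim k/N^2$, and (2.8) gives $S_N(k)\lesssim k$. By (2.6), $Q_N(1,k)=(1+O(k/N))/cN$. Substitute this in (2.8).

*Proof of (3.4).* Put $x=k/N$ and $J=\lceil Nx^{-18}\rceil$. Let
$$\varphi(\theta)=\Big|\frac1J\sum_{j=0}^{J-1}e^{ij\theta}\Big|^2=\sum_{|j|<J}\kappa_je^{ij\theta},\qquad\bar S=\sum_j\kappa_jS_N(k+j).$$
The $\kappa_j$ are probability weights. We first compare $S_N(k)$ with $\bar S$.

Consider (2.8) at any $k+j$ with $|j|<J$. By (2.10) and (2.9), the terms with $m\le\sqrt x$ or $m>x^2$ contribute $O(Nx^{-1/2})$. For the other $m$ we use (2.11) and $0\le1-\varphi\lesssim\min(1,(J-1)^2\theta^2)$:
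$$\Big|Q_N(m,k)-\sum_j\kappa_jQ_N(m,k+j)\Big|\le\int_{-\pi}^\pi|\chi_m|(1-\varphi)\,d\theta\lesssim\frac{m^8}{Nx^{18}}.$$
Multiplied by $kN/m$ and summed over $m\le x^2$, this is $O(N/x)$. Hence $S_N(k)=\bar S(1+O(1/x))+O(Nx^{-1/2})$. It remains to show that
$$\bar S-N=\mathbb E\sum_{i\ne j}e^{ik(\theta_i-\theta_j)}\varphi(\theta_i-\theta_j)=O(Nx^{-1/2}).\tag{3.6}$$

Let $\ell=x^{-1/2}/N$. Insert a smooth partition of unity in $\theta_i$ at scale $\ell$. It has $O(1/\ell)$ members $b$, each supported within $\ell$ of a point $\vartheta$. Let $\eta$ be a smooth cutoff equal to $1$ within $2\ell$ of $\vartheta$ and to $0$ beyond $3\ell$. By Lemma 3.1, the parts of (3.6) containing $b(\theta_i)\eta(\theta_j)$ total $O(N^2\ell)=O(Nx^{-1/2})$. Each remaining part is $\mathbb EH_a$, where
$$H_a=\sum_{i,j}a(\theta_i,\theta_j)e^{ik\theta_i},\qquad a(\theta,\theta')=b(\theta)(1-\eta(\theta'))\varphi(\theta-\theta')e^{-ik\theta'}.$$

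Put $d_j=d(\theta_j,\vartheta)$ and $\mathfrak m=\mathfrak m(\vartheta)$. Comparison with the Poisson kernel and its conjugate gives
$$\sum_j\frac1{1+N^2d_j^2}\lesssim|\mathfrak m|,\qquad\Big|\sum_{d_j>1/N}\cot\frac{\vartheta-\theta_j}2\Big|\lesssim N|\mathfrak m|.\tag{3.7}$$
Since $|\varphi^{(s)}(\theta)|\lesssim J^s/(1+J^2\theta^2)$ on $[-\pi,\pi]$, it follows that $|H_{\partial_\theta^sa}|\lesssim\ell^{-s}x^{36}|\mathfrak m|^2$ for each fixed $s$.

Take $v$ to be a smooth bump at scale $\ell$, equal to $1$ within $\ell$ of $\vartheta$ and to $0$ beyond $2\ell$. We claim that
$$|\mathcal V^s\Gamma|\lesssim\ell^{-s-1}(1+|\mathfrak m|)^2.$$
There are $O(|\mathfrak m|)$ particles with $d_j\le1/N$. Each of them, and each pair of them, contributes $O(\ell^{-s-1})$. The other pairs enter through $v(\theta_i)\sum_{d_j>1/N}\cot((\theta_i-\theta_j)/2)$, on which $\mathcal V$ acts only in $\theta_i$. By (3.7), the $s$-th derivative of this sum is $O(N^{s+1}|\mathfrak m|)$ on the support of $v$. This proves the claim.

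By the choice of supports, $ikH_a=\mathcal VH_a-H_{\partial_\theta a}$. Iterate this identity $r$ times, and use $\mathbb E[\mathcal V^sH]=\mathbb E[H(-\mathcal V-\Gamma)^s1]$, which follows from (3.1). Lemma 3.1 then gives
$$|\mathbb EH_a|\lesssim(k\ell)^{-r}x^{36}=x^{36-r/2}.$$
Taking $r=74$ and summing over the $O(N\sqrt x)$ members of the partition proves (3.6).

*Proof of (3.5).* For $\beta<4$, the upper bound follows from (3.4) when $k\ge x_0N$. When $k<x_0N$ it follows from (2.8), (2.9) and Lemma 2.4. Bounded $N$ is trivial, and the lower bound is (3.2).

For $\beta=4$, both bounds follow from the classical evaluation (see [26]):
$$S_N(k)=\frac k2\Big(1+\sum_{j=1}^k\frac1{2N+1-2j}\Big)\quad(k\le2N),\qquad S_N(k)=N\quad(k\ge2N).\qquad∎$$

For the two functions of [1] we have $|\hat f(k)|=1/2k$. So for $\beta\le4$, (1.2), (3.3) and (3.5) give $\sigma_N^2=\beta^{-1}\log N+O(1)$, in agreement with [1].

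## 4. STATISTICS OF DEGREE $O(N)$

In Sections 4 and 5 we assume $\beta\le4$.

### 4.1 Approximation by Gaussian polynomials

Write $\zeta^{(+1)}=\zeta$ and $\zeta^{(-1)}=\bar\zeta$. If the indices of an array $K(t_1,\dots,t_d)$ are split into two non-empty groups, the array becomes a matrix. Put $\|K\|_{S_4}^4=\operatorname{tr}(KK^*)^2$.

We use the theorems of Nualart–Peccati [27] and Peccati–Tudor [28] in the following form. Let $Y_N$ be the real part of a sum of boundedly many forms
$$\sum_{t_1>\dots>t_d}K(t)\prod_i\zeta_{t_i}^{(\epsilon_i)},\tag{4.1}$$
with $d$ and $\sum|K|^2$ bounded. If $\|K\|_{S_4}\to0$ for every form and every splitting, then
$$\mathbb Ee^{iY_N}-e^{-\operatorname{Var}Y_N/2}\to0.\tag{4.2}$$
To match the usual statement, expand each $\zeta_t$ in real Gaussians. The form (4.1) lies in the $d$-th Wiener chaos. The contraction norms of a symmetric kernel are the squared $S_4$ norms of its splittings, and the triangle inequality controls the symmetrization.

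**Lemma 4.1.** *Fix $L$. Let $r_N$ be real trigonometric polynomials with frequencies in $K_N\le|k|\le LN$, where $K_N\to\infty$. Suppose that $\sigma_N(r_N)\lesssim1$ and $\|r_N\|_*\to0$. Then for each $\varepsilon>0$ there are $T_N\to\infty$ and centred variables $Y_N$, depending only on $\omega$ and $(\zeta_t)_{t\ge T_N}$, which satisfy (4.2) and*
$$\limsup_N\mathbb E|A_N(r_N)-Y_N|^2\le\varepsilon.$$

*Proof.* Write $r=r_N$. Then $A_N(r)=2\operatorname{Re}\sum_{k\ge1}\overline{\hat r(k)}\,p_k$.

*Step 1: removing paths.* Fix a small $\delta$, and then a large $D$. We bound the second moments of several classes of terms in (2.3)–(2.4), uniformly for $K_N\le k\le LN$.

- The terms with $n=N$ and $m>1/\delta$ contribute $\lesssim\delta^2k^2/N\lesssim\delta^2k$, by (2.9).
- The terms with $n<\min(N,\delta k)$ contribute at most $\sum_{n<\delta k}\mathbb E|\alpha_n|^2S_n(k)\lesssim\delta k$, by (2.6) and (3.5).
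- The terms with $\delta k\le n<N$ and $m\ge2$ contribute at most $\sum_{n\ge\delta k}\mathbb E|\alpha_n|^4S_n(k)\lesssim1/\delta=o(k)$.
- Among the rest, irregular paths contribute at most $C_\delta\,k\lambda_N(k)\sup\epsilon_{D,n}$, by Lemma 2.4. The supremum is over $m\le1/\delta$ and $n\ge\min(N,\delta K_N)$.
- Regular paths with $n<N$, $m=1$ and $t_1<n/D^2$ have $|k-n|\le n/D$. They contribute $\lesssim\sum_{|n-k|\le2k/D}\lambda_n(k)\lesssim(k/D)\log D+\log k$.

By (3.5), the total is an arbitrarily small multiple of $S_N(k)$ for large $N$.

Now extend all paths to time $N$, as in (2.5), and redefine $m=m_N$. A surviving term with $n<N$ has $m=0$ and an additional first jump, upwards, at time $n$. Let $T$ be the power of two with $T\le t_1<2T$.

For a sufficiently large fixed $R$, all surviving terms belong to the following class, which we retain in full:

- the path ends at $0$, has $m\le R$, and has $d\le R$ jumps $\epsilon_i=m_{t_i}-m_{t_i+1}=\pm1$;
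- $t_d\ge T/R$;
- if $m\ge1$ then $T\ge N/R$, except that for $\beta=4$ and $m=1$ we require only $T\ge\frac12\log N$.

By orthogonality, deleting all other terms changes $A_N(r)$ arbitrarily little in $L^2$. The area of a retained path is
$$k=mN+\sum_i\epsilon_it_i .\tag{4.3}$$
If $m=0$, then $k\ge K_N$ forces $t_1\ge K_N/R$. Hence every jump time that occurs exceeds some $T_N\to\infty$.

*Step 2: replacing the weights.* We use the coupling of $\alpha_t$ with $\zeta_t$, as in [29]. By (2.13), the factor for a jump $\epsilon$ from level $l$ at time $t$ equals $\epsilon\max(l,1)\zeta_t^{(\epsilon)}/\sqrt{ct}$, with relative $L^2$ error $o(1)$.

A stay at level $l$ between times $t'<t$ gives the factor $\prod_{t'<j<t}u_{ll}(\alpha_j)$. By (2.13), its mean and its $L^2$ norm are both $(t'/t)^{l^2/c}(1+O(1/t'))$. It therefore equals $(t'/t)^{l^2/c}$, with relative $L^2$ error $o(1)$.

Each path has boundedly many such factors, and they are independent. Make all these replacements. They preserve the character (2.5), so the errors from different paths are orthogonal, and the total $L^2$ error is $o(1)$. Call the result $Y_N$.

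Since $\sum\epsilon_i=-m$, the factor $\omega^m$ is absorbed by using the Gaussians $\bar\omega\zeta_t$. Thus $Y_N$ is the real part of a sum of forms (4.1), one for each shape $(m,\epsilon_1,\dots,\epsilon_d)$. On the retained times their kernels are
$$K(t)=\mathrm{const}\cdot k\,\overline{\hat r(k)}\,N^{-m^2/c}\prod_it_i^{\,\mu_i},\qquad\sum_i\mu_i=\frac{m^2}c-\frac d2.\tag{4.4}$$
Here $k$ is given by (4.3), and the constant and the $\mu_i$ depend only on the shape and on $\beta$. The sum $\sum|K|^2$ is bounded, because $\operatorname{Var}Y_N$ is.

*Step 3: the $S_4$ norms.* Fix a shape and a splitting. Write $K=\sum_TK_T$ according to the value of $T$. All indices of $K_T$ lie in $[T/R,2T)$, so pieces with widely separated $T$ have disjoint rows and disjoint columns. Hence $\|K\|_{S_4}^4\lesssim\sum_T\|K_T\|_{S_4}^4$. Fix a small $\eta<1/R$.

Suppose first that $m=0$ or $T\ge\eta N$. Put $g(k)=k\overline{\hat r(k)}e^{-k/T}1_{k\ge1}$. Let $G(t)=g(mN+\sum\epsilon_it_i)$ on the whole box $[T/R,2T)^d$.

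By (4.4), $K_T$ is obtained from $G$ by two operations. The first is multiplication by a product of functions of single indices, of total size $O(T^{-d/2})$. The second is multiplication by the indicators $1_{t_i>t_{i+1}}$. Each indicator either deletes rows or columns, or is a block triangular truncation. Such truncations are bounded on $S_4$ by an absolute constant (Matsaev's theorem [30, Ch. III]). Therefore
$$\|K_T\|_{S_4}^4\lesssim T^{-2d}\|G\|_{S_4}^4\le T^{-2d}\|G\|_{\rm op}^2\sum_t|G(t)|^2.$$

We have $\sum_t|G(t)|^2\lesssim T^{d-1}\sum_k|g(k)|^2$. If $u$ is a unit vector indexed by $j$ of the times, the trigonometric polynomial $\sum_tu(t)e^{i\theta\sum\epsilon_it_i}$ has $L^2$ norm $\lesssim T^{(j-1)/2}$. Writing $g$ as a Fourier integral and using (1.5), we get
$$\|G\|_{\rm op}\lesssim T^{(d-2)/2}\sup_\theta\Big|\sum_kg(k)e^{ik\theta}\Big|\lesssim T^{d/2}\|r\|_*.$$
The sum of $\|K_T\|_{S_4}^4$ over these $T$ is thus at most
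$$C_\eta\|r\|_*^2\sum_k|\hat r(k)|^2\sum_T\frac{k^2}Te^{-2k/T}\lesssim C_\eta\|r\|_*^2\sum_kk|\hat r(k)|^2 .$$
This tends to zero, since the last sum is bounded by (3.2).

The only remaining case is $\beta=4$, $m=1$, $T<\eta N$. Here $|k-N|\le2RT$, so $\lambda_N(k)\gtrsim\log(1/\eta)$. By (4.4) and (3.5),
$$\sum_t|K_T(t)|^2\lesssim N\sum_{|k-N|\le2RT}|\hat r(k)|^2\lesssim\frac1{\log(1/\eta)},$$
with constants independent of $\eta$. Now $\|K_T\|_{S_4}^4\le(\sum|K_T|^2)^2$ and $\sum|K|^2\lesssim1$. So these $T$ contribute $O(1/\log(1/\eta))$ in all.

Letting $N\to\infty$ and then $\eta\to0$ gives $\|K\|_{S_4}\to0$, and (4.2) follows. ∎

### 4.2 Including the low frequencies

Let $V_K$ be the de la Vallée Poussin operator. Its multiplier is $1$ for $|k|\le K$ and decreases linearly to $0$ at $|k|=2K$. Its kernel has $L^1$ norm at most $3$, so
$$\|f-V_Kf\|_*\le4e_K(f).\tag{4.5}$$

Multiplying $f_N$ by $t/\sigma_N(f_N)$, we see that Theorem 1.1 follows once the assumptions
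$$\sigma_N(f_N)\lesssim1,\qquad\lim_K\limsup_Ne_K(f_N)=0\tag{4.6}$$
are shown to imply
$$\mathbb Ee^{iA_N(f_N)}-e^{-\sigma_N(f_N)^2/2}\to0.\tag{4.7}$$

**Proposition 4.2.** *If $f_N$ has degree at most $LN$, with $L$ fixed, then (4.6) implies (4.7).*

*Proof.* By (3.2), we may pass to a subsequence along which $\hat f_N(k)\to b_k$ for each $k\ne0$, with $\sum|k||b_k|^2<\infty$. Let $K_N\le N/4$ tend to infinity so slowly that $\sum_{1\le k\le2K_N}k|\hat f_N(k)-b_k|^2\to0$.

Put $P=\sum_{0<|k|\le K}b_ke^{ik\theta}$. If $K$ is large, (3.3) shows that $A_N(V_{K_N}f_N)$ is eventually as close as we wish to $A_N(P)$ in $L^2$.

For fixed $k$, the terms of (2.3) with $n>T$ have second moment $O(k^2/T)$, by (2.6) and (3.3). So $A_N(P)$ converges in $L^2$, and is eventually as close as we wish to a centred function $X$ of $\alpha_1,\dots,\alpha_T$. The limit is Gaussian, because finitely many fixed traces are asymptotically jointly Gaussian for every $\beta>0$ [7].

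By (4.5), Lemma 4.1 applies to $r_N=f_N-V_{K_N}f_N$. The resulting $Y_N$ is independent of $X$ once $T_N>T$. Thus $A_N(f_N)$ is arbitrarily close in $L^2$ to the independent sum $X+Y_N$. The first summand is arbitrarily close in $L^2$ to a centred Gaussian, and the second satisfies (4.2). This proves (4.7). ∎

## 5. GENERAL STATISTICS

We now prove that (4.6) implies (4.7) with no restriction on the degree. Write $f=f_N$.

### 5.1 Separating the high frequencies

For each fixed integer $L$, Proposition 4.2 applies to $V_{LN}f$. Its conclusion therefore holds uniformly for $L\le L_N^*$, for some $L_N^*\to\infty$.

By (3.2), $N\sum_{k\ge N}|\hat f(k)|^2$ is bounded. By the pigeonhole principle we can choose integers $L=L_N\to\infty$, with $L\le L_N^*$, such that
$$N\sum_{LN<k\le L^3N}|\hat f(k)|^2\to0.\tag{5.1}$$
Put $y=V_{LN}f$, $g=f-y$ and $v=N\|g\|_2^2$. Then $v\lesssim1$, and $y$ satisfies (4.7). By (3.4) and (5.1),
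$$\sigma_N(g)^2=v+o(1),\qquad\sigma_N(f)^2=\sigma_N(y)^2+v+o(1).\tag{5.2}$$
By (4.5) and (1.5),
$$N\|g\|_4^4\lesssim v\|g\|_*^2\to0.\tag{5.3}$$

Divide the circle into $L^2N$ cells of length $w=2\pi/(L^2N)$, and denote cell averages by a bar. Then
$$N\|y-\bar y\|_2^2\to0,\qquad N\|\bar g\|_2^2\to0.\tag{5.4}$$
For the first limit, Poincaré's inequality and (3.2) give $N\|y-\bar y\|_2^2\lesssim Nw^2\|y'\|_2^2\lesssim L^{-2}$.

For the second, a function $\psi$ that is constant on cells satisfies $\sum_{|k|>L^3N}|\hat\psi(k)|^2\lesssim\|\psi\|_2^2/L$, because $|k\hat\psi(k)|$ has period $L^2N$. By duality, the frequencies of $g$ above $L^3N$ contribute $O(1/L)$ to $N\|\bar g\|_2^2$. The other frequencies are covered by (5.1).

### 5.2 Resampling one eigenvalue

We replace $g(\theta_j)$ by a conditionally centred variable and then apply Stein's method. For lattice fields this approach is used in [31].

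Let $\mathbb E_j$ denote conditional expectation given the cell of $\theta_j$ and all the other angles. Let $G_j$ be the event that no other particle lies in that cell or in an adjacent one. Define
$$\xi_j=1_{G_j}\big(g(\theta_j)-\mathbb E_jg(\theta_j)\big),\qquad\text{so that}\quad\mathbb E_j\xi_j=0.$$

**Lemma 5.1.** *We have $\sum_j\xi_j-A_N(g)\to0$ in $L^2$, and $\sum_j\xi_j^2-v\to0$ in $L^1$.*

*Proof.* We first show that
$$\sum_j\mathbb E\big(\xi_j-g(\theta_j)\big)^2\to0.\tag{5.5}$$
By Lemma 3.1, $\Pr(G_j^c\mid\theta_j)\lesssim Nw\to0$. So the events $G_j^c$ contribute $o(1)$.

Let $\Omega_j$ be the oscillation of $\log W$ as $\theta_j$ runs over its cell. On $G_j$,
$$\Omega_j\le w|\partial_j\log W|+Cw^2\sum_{i:\ d(\theta_i,\theta_j)\ge w}d(\theta_i,\theta_j)^{-2}.$$
Given $\theta_j$, the second term has mean $O(Nw)$. For the first term we use Bernstein's inequality $\int|\Lambda'|^\beta\le N^\beta\int|\Lambda|^\beta$ on the circle. It holds for polynomials of degree at most $N$ and every $\beta>0$ [32]. It gives $\mathbb E|\partial_j\log W|^\beta\le(\beta N)^\beta$, and by rotation invariance the same bound holds given $\theta_j$. Hence $\Pr(G_j,\ \Omega_j>\varepsilon\mid\theta_j)\to0$ uniformly, for each $\varepsilon\in(0,1)$.

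When $\Omega_j\le\varepsilon$, the conditional density of $\theta_j$ is uniform on its cell up to a factor $1+O(\varepsilon)$. Thus
$$1_{G_j}(\mathbb E_jg(\theta_j))^2\le2\bar g(\theta_j)^2+\big(C\varepsilon^2+1_{G_j,\,\Omega_j>\varepsilon}\big)\mathbb E_jg(\theta_j)^2 .$$
The indicator can be moved inside $\mathbb E_j$. Taking expectations, summing over $j$ and using (5.4) proves (5.5).

Next take $i\ne j$. Condition on all the cells and on all angles except $\theta_i,\theta_j$, and suppose that $G_i\cap G_j$ holds. Let $d\ge w$ be the distance between the two cells. On their product, $\log|e^{i\theta_i}-e^{i\theta_j}|$ is a sum of functions of one variable, up to $O(w^2/d^2)$. So the conditional law has density $e^{O(w^2/d^2)}$ with respect to a product $\nu_i\otimes\nu_j$ of probability measures. In particular
$$\xi_i=g(\theta_i)-\nu_i(g)+O(w^2/d^2)\,\nu_i(|g|),$$
and similarly for $j$. The conditional mean of $\xi_i\xi_j$ is therefore $O(w^2/d^2)\nu_i(|g|)\nu_j(|g|)$. Moreover $\nu_i(|g|)\nu_j(|g|)$ is comparable to the conditional mean of $|g(\theta_i)g(\theta_j)|$. By Lemma 3.1,
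$$\sum_{i\ne j}|\mathbb E\xi_i\xi_j|\lesssim N^2\iint_{d(\theta,\theta')\ge w}\frac{w^2|g(\theta)g(\theta')|}{d(\theta,\theta')^2}\,d\theta\,d\theta'\lesssim Nw\,v\to0.$$

Since $\mathbb E_j\xi_j=0$, we have $\mathbb E[A_N(g)\xi_j]=\mathbb E\xi_j^2$. Hence
$$\mathbb E\Big(\sum_j\xi_j-A_N(g)\Big)^2=\sigma_N(g)^2-\sum_j\mathbb E\xi_j^2+\sum_{i\ne j}\mathbb E\xi_i\xi_j.$$
This tends to zero by (5.2) and (5.5).

For the second assertion, (5.5) reduces the problem to showing that $\sigma_N(u)\to0$, where $u=g^2$. We have $|\hat u(k)|\le v/N$ and $\sum_{k\le2N}\lambda_N(k)^2\lesssim N$, while $\lambda_N(k)\lesssim1$ for $k>2N$. So (3.5) and the Cauchy–Schwarz inequality give
$$\sigma_N(u)^2\lesssim N\|u\|_2^2+v\sqrt N\|u\|_2 .$$
This tends to zero by (5.3). ∎

*Proof of Theorem 1.1.* For $0\le t\le1$, put $\Psi=e^{iA_N(y)+itA_N(g)}$ and $\phi(t)=\mathbb E\Psi$. By Lemma 5.1,
$$\phi'(t)=i\sum_j\mathbb E[\xi_j\Psi]+o(1).$$
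Let $\delta_j=y(\theta_j)-\bar y(\theta_j)$. On $G_j$, the variable $\Psi e^{-i\delta_j-it\xi_j}$ depends only on the cell of $\theta_j$ and on the other angles. Hence
$$\mathbb E[\xi_j\Psi]=\mathbb E\big[\xi_j\Psi(1-e^{-i\delta_j-it\xi_j})\big]=it\,\mathbb E[\xi_j^2\Psi]+O\big(\mathbb E|\xi_j\delta_j|+\mathbb E|\xi_j|^3\big).$$
The errors sum to $o(1)$, by (5.3), (5.4) and the Cauchy–Schwarz inequality. Lemma 5.1 now gives $\phi'(t)=-tv\phi(t)+o(1)$, uniformly in $t$. Thus $\phi(1)=e^{-v/2}\phi(0)+o(1)$. Since $y$ satisfies (4.7), (5.2) shows that $f$ does too. ∎

*Proof of Corollary 1.2.* Part (ii) follows from $e_K(f)\le\|f\|_*$.

For (i), if $\sum k|\hat f(k)|^2=\infty$, then $\sigma_N(f)\to\infty$ by (3.2), and (ii) applies. Otherwise $e_K(f)\to0$ by (1.5), while $\sigma_N(f)$ is bounded below by (3.2). So (1.4) holds in this case too. ∎

## 6. THE CASE $\beta>4$

The threshold is consistent with Haldane's prediction [33] that the pair correlation has an oscillating term decaying like distance to the power $-4/\beta$. For $\beta>4$ this decay is not integrable. We show that $p_N$ is then governed by imaginary multiplicative chaos (see [34] for this object), and that its limit is not Gaussian.

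*Proof of Theorem 1.3.* By orthogonality, (2.8) and (2.9),
$$\mathbb E\big|p_N-N\omega[z^N]B_N\big|^2=S_N(N)-N^2Q_N(1,N)\lesssim N.\tag{6.1}$$
By (2.1), $B_N(e^{i\theta})=e^{iN\theta-2i\psi_N(\theta)}$, where $\psi_N(\theta)=\operatorname{Im}\log\Phi_N(e^{i\theta})$.

We use three facts from Lambert and Najnudel [29, Propositions 2–4].

1. In the disc, $\log\Phi_N$ converges almost surely to a centred Gaussian analytic function $\mathcal G$. The covariance of $\operatorname{Im}\mathcal G$ is $-\beta^{-1}\log|1-z\bar z'|$.
2. For real $u$ with $u^2<2\beta$, the variables
$$Z_r(u)=\int_0^{2\pi}\frac{e^{u\operatorname{Im}\mathcal G(re^{i\theta})}}{\mathbb Ee^{u\operatorname{Im}\mathcal G(r)}}\frac{d\theta}{2\pi}$$
converge in probability, as $r\to1$, to a limit $Z(u)$.
3. For such $u$,
$$\mathbb Ee^{u\psi_N(0)}\cdot\mathbb E[Z(u)\mid\alpha_1,\dots,\alpha_{N-1}]=\int_0^{2\pi}e^{u\psi_N(\theta)}\frac{d\theta}{2\pi}.\tag{6.2}$$

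For complex $u$ we have $\mathbb EZ_r(u)\overline{Z_{r'}(u)}=\int|1-rr'e^{i\theta}|^{-|u|^2/\beta}d\theta/2\pi$. So $Z_r(u)$ converges in $L^2$, locally uniformly in the disc $|u|^2<\beta$. Both sides of (6.2) are analytic in this disc. Since $\beta>4$, (6.2) therefore holds at $u=-2i$.

Put $Z=Z(-2i)$, which has mean $1$. Put also
$$\varrho_N=\mathbb Ee^{-2i\psi_N(0)}=\prod_{n<N}\mathbb E(1-|\alpha_n|^2)\asymp N^{-2/\beta}.$$
By (6.2) and martingale convergence, $[z^N]B_N/\varrho_N\to Z$ in $L^2$. Since $N\varrho_N\gg\sqrt N$, (6.1) gives $p_N/(N\varrho_N)\to\omega Z$ in $L^2$.

Take $M\ge\max(2,x_0)$ and $N=M^j$. By (3.3) and (3.4), the frequencies of $f$ other than $N$ contribute variance $\lesssim\sum_iM^{(1-2a)i}<\infty$. The frequency $N$ contributes $N^{-a}\operatorname{Re}p_N$, whose standard deviation is $\asymp N^{1-2/\beta-a}\to\infty$. Hence $A_N(f)/\sigma_N(f)$ converges in $L^2$ to a non-zero multiple of $\operatorname{Re}(\omega Z)$. It remains to show that this variable is not Gaussian.

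Let $\kappa=4/\beta<1$, $Z_r=Z_r(-2i)$ and $d_{ij}=|1-r^2e^{i(\theta_i-\theta_j)}|$. A Gaussian computation gives
$$\mathbb E|Z_r|^4=\int\Big(\frac{d_{12}d_{34}}{d_{13}d_{24}d_{14}d_{23}}\Big)^\kappa\prod_{i=1}^4\frac{d\theta_i}{2\pi}.$$
Since $d_{ij}^2=(1-r^2)^2+r^2|e^{i\theta_i}-e^{i\theta_j}|^2$, the $d_{ij}$ with $i\ne j$ are the distances between four points of a Euclidean space. By Ptolemy's inequality, the integrand is at most $(s+s')^\kappa$, where $s=1/(d_{13}d_{24})$ and $s'=1/(d_{14}d_{23})$.

The function $s^\kappa+s'^\kappa-(s+s')^\kappa$ increases in each variable, and $s,s'\ge\frac14$. Therefore
$$\mathbb E|Z_r|^4\le2\big(\mathbb E|Z_r|^2\big)^2-4^{-\kappa}(2-2^\kappa).$$
By Fatou's lemma, $\mathbb E|Z|^4<2(\mathbb E|Z|^2)^2$. Since $\omega$ is uniform and independent of $Z$,
$$\mathbb E(\operatorname{Re}\omega Z)^4=\tfrac38\mathbb E|Z|^4<3\big(\mathbb E(\operatorname{Re}\omega Z)^2\big)^2 .$$
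So the limit is not Gaussian. ∎
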